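# Viscosity, Compression, and the Limits of Classification by Phase Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Phase Separation Binary Classifier (PSBC) of Monteiro (2020) propagates $N\ge2$ features through a discretized Allen–Cahn equation with viscosity $\varepsilon$. We study its smallest attainable error when the depth and the weights of each layer are arbitrary, subject to the model's time-step condition.

We first prove a lower bound that is independent of depth. Let $\varepsilon>0$, with Neumann boundary conditions, or periodic ones and $N$ even. On an explicit noiseless pattern of stripes with frequency $K$, no PSBC has accuracy above $\frac12+N(2+\varepsilon^{-2})^2/K$. At $\varepsilon=0$ the bound is $\frac12+\frac1{2K}$.

We then determine exactly which weight-sharing architectures approach the Bayes error as $\varepsilon\downarrow0$, for every distribution with features in the open unit cube. They are the subordinate ones with at least two blocks of shared weights in the Neumann case, and at least three in the periodic case. These numbers do not depend on $N$.

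## 1. Introduction

A classifier may perform badly because training has not found good weights, or because good weights do not exist. More data and better optimization can only help in the first case. Telling the two apart requires an understanding of the model's hypothesis space.

We address this question for the PSBC, a network modeled on the phase separation of binary fluids. Monteiro (2020) proves that its forward propagation stays bounded. He also shows that, with a single feature, monotonicity makes some labels unlearnable, and adds a phase equation as a remedy. In his experiments the model tolerates heavy weight sharing, while diffusion mostly fails to improve accuracy.

It is thus natural to ask how far depth can improve the model, and how far it can be compressed.

### 1.1 Mathematical setting: the model and its best error

For features $x\in[0,1]^N$ and layers $0\le n<T$, the PSBC computes

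$$
\begin{aligned}
(I-\varepsilon^2D)U^{n+1}&=U^n+h\,f(U^n;\alpha^n),& U^0&=x,\\
P^{n+1}&=P^n+h_p\,f(P^n;\beta^n),& P^0&=\tfrac12\mathbf 1,
\end{aligned}\tag{1.1}
$$

where $f(u;\alpha)=u(1-u)(u-\alpha)$ acts entrywise. Here $D=A-2I$ and $(Au)_m=u_{m-1}+u_{m+1}$. The boundary conditions are either Neumann ($u_0=u_2$, $u_{N+1}=u_{N-1}$, $N\ge2$) or periodic ($u_0=u_N$, $u_{N+1}=u_1$, $N\ge3$).

We always impose Monteiro's *Invariant Region Enforcing Condition*

$$
0<h\le\frac1{\sqrt3\,d^2},\qquad d=\operatorname{diam}\big(\{0,1\}\cup\{\alpha^n_m\}_{n,m}\big),\tag{1.2}
$$

and its counterpart for $h_p$ and $\beta$.

The indices $1,\dots,N$, called *sites*, are divided into $N_{\rm pt}$ blocks of consecutive sites. Each $\alpha^n$ is constant on every block, so $N_{\rm pt}=N$ means no sharing. In the *subordinate* model $P$ has one entry per block. In the *non-subordinate* model it has one entry, common to all sites.

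Let $p_m$ be the entry of $P^T$ assigned to site $m$. The predicted label is $1$ when the mean of $(1-p_m)U^T_m+p_m(1-U_m^T)$ is at least $\frac12$. Equivalently, it is $1$ when

$$
F(x):=\sum_{m=1}^N w_m\big(U_m^T(x)-\tfrac12\big)\ge0,\qquad w_m=1-2p_m.\tag{1.3}
$$

**Definition 1 (Best error).** An *architecture* consists of $N$, the boundary conditions, the blocks, and the choice of subordination. Let $\mu$ be a probability distribution on $(0,1)^N\times\{0,1\}$. For a given architecture, $\operatorname{Err}_\varepsilon(\mu)$ is the infimum of the misclassification probability over all depths, layer-dependent weights, and admissible time steps. The *Bayes error* $\operatorname{Err}^*(\mu)$ is the infimum over all measurable classifiers.

Let $\theta_m=(-1)^m$. For a positive integer $K$, define $\mu_K$ by taking $x$ uniform in the cube, with label $1$ exactly when the fractional part of $K\theta\cdot x$ is less than $\frac12$. Its Bayes error is zero.

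**Theorem 2 (Resolution limit at fixed viscosity).**

(i) *If $\varepsilon>0$ and the boundary conditions are Neumann, or periodic with $N$ even, then*

$$
\operatorname{Err}_\varepsilon(\mu_K)\ge\frac12-\frac{N(2+\varepsilon^{-2})^2}{K}.
$$

(ii) *If $\varepsilon=0$, or if the model is non-subordinate, then $\operatorname{Err}_\varepsilon(\mu_K)\ge\frac12-\frac1{2K}$, for either boundary condition.*

**Theorem 3 (Exact compression threshold at vanishing viscosity).** *An architecture satisfies*

$$
\lim_{\varepsilon\downarrow0}\operatorname{Err}_\varepsilon(\mu)=\operatorname{Err}^*(\mu)\quad\text{for every distribution $\mu$ on }(0,1)^N\times\{0,1\}
$$

*if and only if it is subordinate and has $N_{\rm pt}\ge2$ (Neumann) or $N_{\rm pt}\ge3$ (periodic). For any other architecture and any $\delta>0$, some $\mu$ with Bayes error zero has $\operatorname{Err}_\varepsilon(\mu)\ge\frac12-\delta$ for all $\varepsilon\ge0$.*

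Consider, for instance, the subordinate Neumann model with $784$ features and only two weights $\alpha$ per layer. By Theorem 3, for all small $\varepsilon>0$ it can fit any given labeling of finitely many distinct points of the open cube. By Theorem 2, no finite grid of viscosities lets it approximate all labelings of the cube, even if weight sharing is dropped. Its best error on $\mu_K$ tends to $0$ as $\varepsilon\downarrow0$, yet is at least $\frac12-\frac1{2K}$ at $\varepsilon=0$.

### 1.2 Outline of the paper

Section 2 proves Theorem 2. For each network we build a vector field that crosses the stripes, along which $F$ is monotone, and whose divergence has a depth-independent $L^1$ bound. Section 3 proves Theorem 3 by carrying the features, one at a time, to an interface between two blocks. Section 4 compares the results with earlier work. Technical proofs are in the appendices.

### 1.3 Notation

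Inequalities between vectors or matrices are entrywise, and scalar functions act on vectors entrywise. We write $e_m$ for the canonical basis vectors and set

$$
\Omega=[0,1]^N,\qquad \sigma(z)=\frac1{1+e^{-z}},\qquad c_\varepsilon=1+2\varepsilon^2,\qquad\gamma=\frac{\varepsilon^2}{c_\varepsilon}<\frac12 .
$$

Thus $I-\varepsilon^2D=c_\varepsilon(I-\gamma A)$. The rows of $A$ sum to $2$. We have $A_{mk}\ge1$ when $m,k$ are neighbors, and $A_{mk}=0$ otherwise.

## 2. The reasoning behind the lower bound

Fix a network. In this section $w\in\mathbb R^N$ is arbitrary and no weight sharing is assumed. Let $J_n(x)$ be the Jacobian of the polynomial map $x\mapsto U^n(x)$. Let $G_n(x)$ be diagonal, with entries $G_{n,m}=1+h\,\partial_uf(U^n_m;\alpha^n_m)$. Differentiating (1.1) gives

$$
G_nJ_n=c_\varepsilon(I-\gamma A)J_{n+1},\qquad J_0=I.\tag{2.1}
$$

### 2.1 Order preservation and a first obstruction

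We start with a version of the standard discrete comparison principle (Hoff, 1978; Tang, 2020).

**Lemma 4 (Order preservation).** *Each map $g(u)=u+hf(u;\alpha^n_m)$ satisfies $g'>0$ and $|g''|\le6g'$ on $[0,1]$. Each $U^n$ maps $\Omega$ into itself, and $J_n$ is invertible and nonnegative on $\Omega$.*

Integrating first in $x_m$, we obtain

$$
0\le\int_\Omega\partial_mU^n_m\,dx\le1.\tag{2.2}
$$

So although these derivatives may grow with depth at some points, their averages do not.

Let $\operatorname{sq}$ be the $1$-periodic function equal to $1$ on $[0,\frac12)$ and to $-1$ on $[\frac12,1)$. Put $H=1$ where $F\ge0$, and $H=-1$ elsewhere. The error of the network on $\mu_K$ is

$$
\frac12-\frac12\int_\Omega H(x)\operatorname{sq}(K\theta\cdot x)\,dx.\tag{2.3}
$$

**Proof of Theorem 2(ii).** If $\varepsilon=0$, then $J_T$ is diagonal. If the model is non-subordinate, then all $w_m$ are equal. In either case $\partial_1F$ does not change sign, by Lemma 4. Each segment of $\Omega$ parallel to $e_1$ therefore splits into at most two intervals on which $H$ is constant. On each interval the square wave has integral at most $1/(2K)$ in absolute value. Now apply (2.3). ∎

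### 2.2 A direction that the network forgets

With diffusion and weights $w_m$ of both signs, $F$ is a difference of increasing functions. Theorem 3 shows that this fact alone imposes no restriction on accuracy. We must use the size of $\varepsilon$.

Assume the hypotheses of Theorem 2(i). Neighbors then have opposite parity, so $S=\operatorname{diag}(\theta)$ satisfies $SAS=-A$. We pull $\theta$ back from the last layer, setting

$$
V=J_T^{-1}\theta,\qquad a^n=SJ_nV.
$$

**Lemma 5 (Decay of alternating vectors).** *On $\Omega$, for every site $m$ and $0\le n\le T$,*

$$
0<a^n_m\le(1-2\gamma^2)^n\,a^0_m\,\partial_mU^n_m .
$$

Combined with (2.2), this makes the distortion along $V$ summable over layers, on average over $x$.

**Proposition 6 (A vector field with controlled divergence).** *The field $W=V/(\theta\cdot V)$ is smooth on $\Omega$. It satisfies $\theta\cdot W=1$ and $|W_m|\le1$, the function $W\cdot\nabla F$ does not change sign, and*

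$$
\int_\Omega|\operatorname{div}W|\,dx\le\frac{3N}{\gamma^2}.
$$

Lemmas 4 and 5 and Proposition 6 are proved in Appendix A.

### 2.3 Integrating across the stripes

**Proof of Theorem 2(i).** The cube has $2N$ faces of unit area. By the divergence theorem, every Lipschitz function $\varphi$ on $\Omega$ satisfies

$$
\Big|\int_\Omega W\cdot\nabla\varphi\Big|\le M\sup|\varphi|,\qquad M:=2N+\frac{3N}{\gamma^2}\le\frac{4N}{\gamma^2}.\tag{2.4}
$$

The functions $H_j=\tanh(j^2F+j)$ converge to $H$ pointwise. Since $W\cdot\nabla H_j$ does not change sign, (2.4) gives $\int_\Omega|W\cdot\nabla H_j|\le M$.

Let $\zeta$ be the primitive of $\operatorname{sq}$ with $|\zeta|\le\frac14$, and put $Z(x)=\zeta(K\theta\cdot x)$. As $\theta\cdot W=1$, we have $W\cdot\nabla Z=K\operatorname{sq}(K\theta\cdot x)$ almost everywhere. Hence

$$
K\Big|\int_\Omega H_j\operatorname{sq}(K\theta\cdot x)\Big|
\le\Big|\int_\Omega W\cdot\nabla(H_jZ)\Big|+\int_\Omega|Z|\,|W\cdot\nabla H_j|\le\frac M2 .
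$$

Let $j\to\infty$ and use (2.3). The error is at least $\frac12-\frac M{4K}\ge\frac12-\frac N{\gamma^2K}$, and $\gamma^{-1}=2+\varepsilon^{-2}$. ∎

## 3. The PSBC at vanishing viscosity

By giving adjacent blocks equal weights, it is enough to prove sufficiency in Theorem 3 for two blocks (Neumann) or three (periodic). Any two distinct blocks $B,B'$ are then joined by exactly one edge, that is, one pair of neighbors.

For any ordered pair $(B,B')$ we use the following notation. The sites of $B$ are $m_1,\dots,m_{|B|}$, numbered consecutively starting from that edge. The neighbor of $m_1$ in $B'$ is $k$. The remaining block is $B''$, which is empty in the Neumann case. The lemmas of this section are proved in Appendix B.

### 3.1 Elementary operations in the continuum setting

With $\varepsilon^2=\kappa h$, the first equation of (1.1) discretizes $\dot u=\kappa Du+f(u;\alpha)$. Under the substitution $u=\sigma(z)$, this equation becomes

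$$
\dot z_m=\sigma(z_m)-\alpha_m(t)+\kappa\sum_lA_{ml}\,\omega(z_m,z_l),\tag{3.1}
$$

where

$$
\omega(a,b)=\frac{\sigma(b)-\sigma(a)}{\sigma'(a)}=(e^{b-a}-1)\frac{1+e^a}{1+e^b},\qquad|\omega(a,b)|\le e^{|a-b|}.\tag{3.2}
$$

A *control* is a piecewise constant function $\alpha(t)$ on a finite interval of positive length, with values constant on blocks. The sum in (3.1) is nonpositive at a largest coordinate and nonnegative at a smallest one, so solutions exist on the whole interval. The *end map* sends the initial state to the final state.

**Definition 7 (Reachable maps).** A continuous map $\Psi:\mathbb R^N\to\mathbb R^N$ is *reachable* if, for every compact $C$ and $\eta>0$, and for all sufficiently small $\kappa>0$, some end map of (3.1) is within $\eta$ of $\Psi$ on $C$.

Reachability is preserved by locally uniform limits, and by composition (concatenate the controls and use uniform continuity on compact sets). If $\Psi$ is reachable, so is its *mirror* $z\mapsto-\Psi(-z)$, because (3.1) is invariant under $(z,\alpha)\mapsto(-z,1-\alpha)$.

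We also use the coordinates $v=e^z$. Coordinates not mentioned in the description of a map are unchanged. Let $\phi_t$ be the flow of the scalar equation $\dot y=\sigma(y)-\frac12$. It consists of increasing homeomorphisms of $\mathbb R$, and $\phi_t(y)\to\pm\infty$ as $t\to\infty$ when $\pm y>0$.

**Lemma 8 (Four operations).** *For $t,c\ge0$ and any pair $(B,B')$, the following maps are reachable:*

- (a) *translation of $z$ by a vector that is constant on blocks;*
- (b) *application of $\phi_t$ to every coordinate in $B$;*
- (c) *the heat flow $v\mapsto e^{tD}v$;*
- (d) *the gate $v_k\mapsto v_k+c\,\sigma(z_{m_1})$.*

The gate singles out a site at an interface. Combined with the heat flow, it gives access to the interior of a block.

**Lemma 9 (Erasing).** *For $i\le|B|$, the map that overwrites $z_{m_1},\dots,z_{m_i}$ by any prescribed constants is reachable.*

### 3.2 Collecting the features at one site

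**Definition 10 (Separation).** A set of sites $\Lambda$ *separates* compact sets $C_0,C_1\subset\mathbb R^N$ if their projections onto the coordinates in $\Lambda$ are disjoint.

We write $\Lambda\rightsquigarrow\Lambda'$ if the following holds. Whenever $\Lambda$ separates $C_0,C_1$, for every finite Borel measure $\nu$ and $\delta>0$ there are compact sets $C_j'\subset C_j$ with $\nu(C_j\setminus C_j')<\delta$, and a reachable $\Psi$, such that $\Lambda'$ separates $\Psi(C'_0),\Psi(C_1')$.

This relation holds when $\Lambda\subset\Lambda'$. It is also transitive: apply the second step to the image of $\nu$ under $\Psi$, and intersect each $C'_j$ with the preimage of the resulting compact set.

**Lemma 11 (Moving and merging).**

(i) *If $2\le i\le|B|$ and $\Lambda$ contains none of $m_1,\dots,m_i$, then $\Lambda\cup\{m_i\}\rightsquigarrow\Lambda\cup\{m_{i-1}\}$.*

(ii) *If $k\in\Lambda$ and $m_1\notin\Lambda$, then $\Lambda\cup\{m_1\}\rightsquigarrow\Lambda$.*

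These two moves empty a whole block. Suppose $k\in\Lambda$ and $\Lambda\cap B=\emptyset$, and put $\Lambda_i=\Lambda\cup\{m_l:l>i\}$. For $1\le i\le|B|$,

$$
\Lambda_{i-1}=\Lambda_i\cup\{m_i\}\rightsquigarrow\cdots\rightsquigarrow\Lambda_i\cup\{m_1\}\rightsquigarrow\Lambda_i .
$$

Therefore $\Lambda\cup B\rightsquigarrow\Lambda$. Apply this to the pairs $(B'',B')$, $(B',B)$ and $(B,B')$ in turn, omitting the first if $B''$ is empty. We get

$$
\{1,\dots,N\}\rightsquigarrow B\cup B'\rightsquigarrow B\rightsquigarrow B\cup\{k\}\rightsquigarrow\{k\}.\tag{3.3}
$$

The label is now a function of $z_k$, in general not a monotone one. We read it off by comparing two increasing functions of $z_k$, one on each side of the interface. Define

$$
F_0(u)=\sum_{m\in B}\big(u_m-\tfrac12\big)-\sum_{m\in B'}\big(u_m-\tfrac12\big).
$$

**Lemma 12 (Readout).** *If $\{k\}$ separates $C_0,C_1$, there is a reachable $\Psi$ such that $F_0\circ\sigma\circ\Psi$ is negative on $C_0$ and positive on $C_1$.*

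### 3.3 Back to the network and its phase equation

**Proof of Theorem 3, sufficiency.** Fix $\mu$ and $\delta>0$. Let $\nu$ be the law of $z=\sigma^{-1}(x)$. By inner regularity there are disjoint compact sets $C_0,C_1$ with $\nu(C_0\cup C_1)>1-\delta$, such that a fixed Bayes classifier equals $j$ on $\sigma(C_j)$.

By (3.3) and Lemma 12, there are compact sets $C'_j\subset C_j$ of total measure greater than $1-3\delta$, and a reachable $\Psi$, such that $F_0\circ\sigma\circ\Psi$ is negative on $C_0'$ and positive on $C_1'$. By compactness these strict inequalities also hold for some end map of (3.1). Fix its $\kappa>0$ and its control.

Set $h=\varepsilon^2/\kappa$. Replace each interval of length $s$ on which the control is constant by $\lceil s/h\rceil$ layers with those weights. The control takes finitely many values, so (1.2) holds for small $\varepsilon$. A layer maps $\Omega$ into itself and has the form

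$$
u\mapsto u+h\big(\kappa Du+f(u;\alpha)\big)+O(h^2),
$$

uniformly on $\Omega$. By the discrete Gronwall inequality, $U^T$ converges uniformly to the final state of the differential equation as $\varepsilon\downarrow0$. So for all small $\varepsilon$, the function $F_0\circ U^T$ is negative on $\sigma(C_0')$ and positive on $\sigma(C_1')$.

For the phase equation take $h_p=\frac12$, and in every layer take $\beta=1,0,\frac12$ on $B,B',B''$ respectively. This choice is admissible. The phase of $B$ follows $p\mapsto p-\frac12p(1-p)^2$ and ends at some $p_*<\frac12$. The phase of $B'$ ends at $1-p_*$, since $f(1-p;0)=-f(p;1)$. The phase of $B''$ stays at $\frac12$. Thus

$$
F=(1-2p_*)\,F_0\circ U^T.
$$

The network agrees with the Bayes classifier with probability greater than $1-3\delta$. Hence $\operatorname{Err}^*(\mu)\le\operatorname{Err}_\varepsilon(\mu)\le\operatorname{Err}^*(\mu)+3\delta$ for all small $\varepsilon>0$. ∎

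### 3.4 Why further compression is impossible

**Proof of Theorem 3, necessity.** Theorem 2(ii), with $K$ large, covers non-subordinate models. These include subordinate models with one block.

The remaining case is periodic with two blocks, say $\{1,\dots,q\}$ and $\{q+1,\dots,N\}$. The reflection $\pi(m)=q+1-m\pmod N$ preserves both blocks and commutes with $D$. Consequently $F(x\circ\pi)=F(x)$ for every network and every $\varepsilon\ge0$.

Since $N\ge3$, some $m$ has $\pi(m)\ne m$. Take $x$ uniform, with label $1$ exactly when $x_m>x_{\pi(m)}$. The reflection preserves the law of $x$ and the prediction, and reverses almost every label. Every network therefore has error exactly $\frac12$. ∎

## 4. Discussion, extensions, and open questions

### 4.1 Other basis matrices and two-dimensional diffusion

Monteiro (2020, Sections 3.3 and 4.2) suggests improving the PSBC through principal components and through a two-dimensional Laplacian. Section 2 allows arbitrary $\alpha^n$ and $w$, so no change of basis matrix removes the resolution limit.

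The limit also holds for the five-point Laplacian $D=A-4I$ on a rectangular grid of $N$ pixels with reflecting boundary conditions. Take $\theta$ to be the checkerboard of signs, $c_\varepsilon=1+4\varepsilon^2$, and $\gamma=\varepsilon^2/c_\varepsilon$. Every inequality in the proof remains valid, and Theorem 2(i) follows with $4+\varepsilon^{-2}$ in place of $2+\varepsilon^{-2}$.

### 4.2 Comparison with other Machine Learning models

Flows are known to be universal under several kinds of control. Li, Lin and Shen (2023) use families of vector fields closed under translations and signed diagonal rescalings. Duan and Cai (2023) combine all affine fields with one nonlinearity, and Cai and Tai (2026) characterize the nonlinearities that work, also for convolutional controls. Cuchiero, Larsson and Teichmann (2020) interpolate finite data sets with five suitably chosen fields, each usable with either sign. These results do not apply to (3.1), where the drift is prescribed and cannot be reversed, every flow preserves order, and only two or three biases are controlled.

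On the negative side, Kuehn, Kuntz and Wöhrer (2026) derive topological obstructions for narrow residual networks from the absence of critical points. That property does not force an error of positive probability: the scores $F$ constructed in Section 3 have no critical points either. Oversmoothing results for graph networks (Oono and Suzuki, 2020) require diffusion to dominate the expansion caused by the weights. Theorem 2(i) holds for every $\varepsilon>0$, however weak the diffusion is relative to the reaction.

Several of our ingredients have classical sources.

- The use of alternating signs in tridiagonal systems goes back at least to Smillie (1984). Lemma 5 is an explicit estimate in the spirit of exponential separation (Poláčik and Tereščák, 1993).
- Summing distortion along a contracting direction is the device behind the absolute continuity of stable foliations (Anosov and Sinai, 1967). Here the average bound (2.2) replaces uniform contraction.
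- Lemma 8 uses the saturation method of Jurdjevic and Kupka (1985).
- Encoding a grid cell in one coordinate follows the idea of Park, Yun, Lee and Shin (2021). The density argument in Lemma 12 is a variant of that of Cybenko (1989).

### 4.3 Open questions

We have not proved Theorem 2(i) for odd cycles, and we do not claim that its power of $\varepsilon$ is optimal. Its constant is too large to explain errors observed on MNIST. Theorem 3 gives no bound on depth and does not say that gradient descent finds the weights. Its construction changes the weights between layers, so it leaves open the model in which all layers share their weights.

## Appendix A. Proofs of results in Section 2

**Proof of Lemma 4.** Write $\alpha=\alpha_m^n$. Since $d\ge1$, condition (1.2) gives $hd\le1/\sqrt3$. The function $\partial_uf$ is concave in $u$, so on $[0,1]$ it is at least $\min\{-\alpha,\alpha-1\}\ge-d$. Also,

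$$
|\partial_u^2f|=2\,|(2u-1)+(u-\alpha)|\le4d .
$$

Thus $g'\ge1-1/\sqrt3>0$ and $|g''|/g'\le4/(\sqrt3-1)<6$. As $g$ fixes $0$ and $1$, it preserves $[0,1]$.

The matrix $(I-\varepsilon^2D)^{-1}=c_\varepsilon^{-1}\sum_{j\ge0}(\gamma A)^j$ is nonnegative and fixes $\mathbf 1$, so it preserves $\Omega$. The remaining claims follow from (1.1) and (2.1) by induction. ∎

**Proof of Lemma 5.** By (2.1) and $SAS=-A$,

$$
G_na^n=c_\varepsilon(I+\gamma A)a^{n+1},\qquad a^T=\mathbf 1.\tag{A.1}
$$

Backward induction gives $a^n>0$. It follows that

$$
c_\varepsilon a^{n+1}_m\le G_{n,m}a^n_m.\tag{A.2}
$$

Fix $m$ and let $b^n=J_ne_m\ge0$, so that $b_m^n=\partial_mU_m^n$. By (2.1),

$$
c_\varepsilon(I-\gamma A)b^{n+1}=G_nb^n\ge0 .
$$

For a neighbor $l$ of $m$, row $l$ gives $b_l^{n+1}\ge\gamma b_m^{n+1}$. Hence $(Ab^{n+1})_m\ge2\gamma b^{n+1}_m$, and row $m$ gives

$$
G_{n,m}b^n_m\le c_\varepsilon(1-2\gamma^2)b_m^{n+1}.\tag{A.3}
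$$

The claimed bound holds at $n=0$, since $b^0_m=1$. If it holds at $n$, then (A.2) and (A.3) yield

$$
a_m^{n+1}\le(1-2\gamma^2)^na_m^0\,\frac{G_{n,m}b^n_m}{c_\varepsilon}\le(1-2\gamma^2)^{n+1}a_m^0\,b_m^{n+1}.\qquad∎
$$

**Proof of Proposition 6.** Put $\rho=\theta\cdot V=\sum_ma^0_m>0$. Then $W=V/\rho$ is smooth, $\theta\cdot W=1$, and $|W_m|=a_m^0/\rho\le1$. Moreover,

$$
W\cdot\nabla F=w\cdot J_TW=\frac{w\cdot\theta}{\rho},
$$

which does not change sign.

Piola's identity states that the columns of the adjugate of the Jacobian of a $C^2$ map are divergence free. Hence $(\det J_T)V=\operatorname{adj}(J_T)\theta$ is divergence free. By (2.1), $\det J_T$ is a nonzero constant times $\prod_{n<T}\det G_n$. The positive function $R=\rho\prod_{n<T}\det G_n$ therefore satisfies $\operatorname{div}(RW)=0$, that is,

$$
\operatorname{div}W=-W\cdot\nabla\log R .
$$

By (A.1),

$$
R=(c_\varepsilon)^T\;\mathbf 1\cdot\operatorname{adj}(G_0)(I+\gamma A)\cdots\operatorname{adj}(G_{T-1})(I+\gamma A)\mathbf 1 .
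$$

This is a polynomial in the positive quantities $G_{n,m}$, with nonnegative coefficients and degree at most one in each. Consequently $0\le G_{n,m}\,\partial R/\partial G_{n,m}\le R$. The chain rule and Lemmas 4 and 5 give

$$
\begin{aligned}
|\operatorname{div}W|&\le\sum_{n,m}|W\cdot\nabla\log G_{n,m}|\le6\sum_{n,m}|W\cdot\nabla U^n_m|\\
&=6\sum_{n,m}\frac{a^n_m}{\rho}\le6\sum_{n,m}(1-2\gamma^2)^n\,\partial_mU^n_m .
\end{aligned}
$$

By (2.2), the integral of the last expression is at most $6N/(2\gamma^2)$. ∎

## Appendix B. Proofs of results in Section 3

We use continuous dependence in the following form. If smooth vector fields converge locally uniformly to a smooth field whose solutions exist for all positive times, then their time-$t$ maps converge locally uniformly, for each $t\ge0$.

**Proof of Lemma 8.** We obtain (a), (c) and (d) as limits of end maps for every fixed $\kappa>0$. Such limits are closed under composition. Let $X$ be the vector field in (3.1) with $\alpha=0$.

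(a) Let $\lambda$ be constant on blocks, and use $\alpha=-\lambda/s$ for time $s$. The end map is the time-one map of $\lambda+sX$. It tends to translation by $\lambda$ as $s\downarrow0$.

By conjugating with translations and rescaling time, we can now follow any positive multiple of the field $X(\cdot+\lambda)$.

(c) By (3.2), as $r\to\infty$,

$$
X_m(z-r\mathbf 1)\to\kappa\sum_lA_{ml}(e^{z_l-z_m}-1).
$$

In the coordinates $v$, the limiting equation is $\dot v=\kappa Dv$, which preserves $v>0$.

(d) Let $\lambda=0,-r,-r/2$ on $B,B',B''$ respectively, and consider $e^{-r}X(z+\lambda)$ as $r\to\infty$. By (3.2), every edge other than $\{m_1,k\}$ contributes $O(e^{-r/2})$ on compact sets. The terms $\sigma(z_m+\lambda_m)$ and $\omega(z_{m_1},z_k-r)$ stay bounded, so they contribute $O(e^{-r})$. Finally,

$$
e^{-r}\omega(z_k-r,z_{m_1})\to e^{-z_k}\sigma(z_{m_1}).
$$

The limiting equation is $\dot v_k=\kappa A_{km_1}\sigma(z_{m_1})$, with all other coordinates constant. Its flow gives (d).

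(b) Take $\alpha=\frac12$ on $B$ and $\alpha=0$ elsewhere. Letting $\kappa\downarrow0$ shows that the flow of $\sigma(z)-\alpha$ is reachable. By (a), so is the flow of the field equal to $\sigma(z_m)-\frac12$ on $B$ and to $\sigma(z_m-r)$ elsewhere. Let $r\to\infty$. ∎

**Isolating an interior edge.** The next two proofs share a computation. Let $2\le i\le|B|$ and $E=\{m_1,\dots,m_{i-1}\}$. For $\tau>0$, let $Q=\operatorname{diag}(\tau^{\lambda_m})$ act on $v$, where

$$
\lambda=1\text{ on }E\cup B',\qquad\lambda=\tfrac12\text{ on }B'',\qquad\lambda=0\text{ on }B\setminus E .
$$

The only edge on which $\lambda$ changes by more than $\frac12$ is $\{m_{i-1},m_i\}$. The $(a,b)$ entry of $\tau Q^{\pm1}DQ^{\mp1}$ is $\tau^{1\pm(\lambda_a-\lambda_b)}D_{ab}$. As $\tau\downarrow0$, only one entry survives, and it is off the diagonal. Exponentiating gives

$$
Qe^{\tau D}Q^{-1}\ \longrightarrow\ \big[v_{m_i}\mapsto v_{m_i}+A_{m_im_{i-1}}v_{m_{i-1}}\big],\tag{B.1}
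$$

$$
Q^{-1}e^{\tau D}Q\ \longrightarrow\ \big[v_{m_{i-1}}\mapsto v_{m_{i-1}}+A_{m_{i-1}m_i}v_{m_i}\big].\tag{B.2}
$$

Outside $E$, the map $Q$ agrees with a translation of type (a). So if every map $O$ that overwrites $E$ by constants is reachable, then so are $Q^{\pm1}\circ O$ and $O\circ Q^{\pm1}$.

**Proof of Lemma 9.** We use induction on $i$, the case $i=0$ being trivial. Let $E=\{m_1,\dots,m_{i-1}\}$. For $c>0$, let $\Theta_c$ add $c$ to $v_{m_i}$ and set $z=0$ on $E$. We claim that $\Theta_c$ is reachable.

If $i=1$, conjugate the gate of the pair $(B',B)$ by a translation of $B'$. This gives $v_{m_1}\mapsto v_{m_1}+c\,\sigma(z_k+r)$, which tends to $\Theta_c$ as $r\to\infty$.

If $i\ge2$, let $O$ set $v=c/A_{m_im_{i-1}}$ on $E$, and let $O'$ set $z=0$ there. The map $(O'\circ Q)\circ e^{\tau D}\circ(Q^{-1}\circ O)$ is reachable by the induction hypothesis. It tends to $\Theta_c$ by (B.1), which proves the claim.

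Now follow $\Theta_c$ by the mirror of $\Theta_{c'}$. The result sets $z=0$ on $E$ and sends

$$
v_{m_i}\mapsto\Big(\frac1{v_{m_i}+c}+c'\Big)^{-1}.
$$

As $c\to\infty$, this tends to the arbitrary positive constant $1/c'$. Finally, overwrite $E$ by its prescribed values. ∎

**Proof of Lemma 11.** We may assume that $C_0,C_1$ are nonempty. Separation of their images is preserved by small uniform perturbations of a map. It is also unaffected by applying a homeomorphism of $\mathbb R$ to each coordinate.

(i) Let $O$ set $v=1$ on $E$. The map $\Psi_\tau=e^{\tau D}\circ Q\circ O$ is reachable. By (B.2), $Q^{-1}\circ\Psi_\tau$ tends to a map that fixes the coordinates in $\Lambda$ and sets

$$
v_{m_{i-1}}=1+A_{m_{i-1}m_i}v_{m_i}.
$$

The images under this limit are separated by $\Lambda\cup\{m_{i-1}\}$. The same is then true for $Q^{-1}\circ\Psi_\tau$ when $\tau$ is small, and hence for $\Psi_\tau$.

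(ii) Write $m=m_1$. Let $\eta>0$ be the $\ell^\infty$ distance between the projections of $C_0$ and $C_1$ onto $\Lambda\cup\{m\}$. Choose $t_1<\dots<t_q$ with consecutive gaps less than $\eta$, such that $t_1<z_m<t_q$ on $C_0\cup C_1$ and each hyperplane $\{z_m=t_l\}$ is $\nu$-null. Obtain $C'_j$ by removing from $C_j$ open slabs around these hyperplanes, of total measure less than $\delta$.

Fix $c>\max_{C_0\cup C_1}v_k$, and consider on $C'_0\cup C'_1$ the continuous map

$$
v_k\mapsto v_k+c\,\#\{l:t_l<z_m\}.\tag{B.3}
$$

Since $0<v_k<c$, the new value determines both the old value and the count. So if two images agree on $\Lambda$, the original points agree on $\Lambda$ and their $m$-th coordinates differ by less than $\eta$. They cannot lie in different sets $C_j$. Thus $\Lambda$ separates the images under (B.3).

To approximate (B.3), define increasing homeomorphisms of $\mathbb R$ by

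$$
\psi_0(y)=y,\qquad\psi_l(y)=\phi_{s_l}\big(\psi_{l-1}(y)-\psi_{l-1}(t_l)\big).
$$

Performing operations (a), (b), (d) of Lemma 8 in this order, $q$ times, gives a reachable map $\Psi$. It applies $\psi_q$ to each coordinate in $B$ and sends

$$
v_k\mapsto v_k+c\sum_{l=1}^q\sigma(\psi_l(z_m)).
$$

With $s_1,\dots,s_{l-1}$ fixed and $s_l\to\infty$, the function $\sigma\circ\psi_l$ tends to the indicator of $(t_l,\infty)$, uniformly outside any neighborhood of $t_l$. Choose $s_1,\dots,s_q$ large, in this order. Then $\Psi$, followed by $\psi_q^{-1}$ on the coordinates in $B$, is as close to (B.3) as we wish on $C_0'\cup C_1'$. Hence $\Lambda$ separates $\Psi(C_0')$ and $\Psi(C_1')$. ∎

**Proof of Lemma 12.** Let $I_0,I_1\subset\mathbb R$ be the projections of $C_0,C_1$ onto $z_k$. They are disjoint and compact.

The translates of $\sigma-\frac12$ span a dense subspace of $C(I_0\cup I_1)$. Indeed, suppose that a signed measure $\xi$ on $I_0\cup I_1$ annihilates them all. Differentiating in the translation gives $\sigma'*\xi=0$. The Fourier transform of $\sigma'$ is nonzero near the origin, and that of $\xi$ is entire, so $\xi=0$. Density follows from the Hahn–Banach theorem. We can thus choose a finite sum

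$$
\chi(y)=\sum_lc_l\big(\sigma(y-t_l)-\tfrac12\big)
$$

that is negative on $I_0$ and positive on $I_1$.

For $s>0$, let $\psi^\pm$ be the composition of the maps $y\mapsto t_l+\phi_{s|c_l|}(y-t_l)$ over those $l$ with $\pm c_l>0$. Both are homeomorphisms of $\mathbb R$. Applying either one to every coordinate of a block is reachable, by Lemma 8. Uniformly on $I_0\cup I_1$,

$$
\psi^+-\psi^-=s\chi+O(s^2).
$$

Fix $s$ so small that this difference has the sign of $\chi$ there.

Next, copying $z_k$ into $z_{m_1}$ is reachable. To see this, overwrite $v_{m_1}$ by $e^{-r}$ and add $e^r\sigma(z_k-r)$ with a translated gate. The result tends to $e^{z_k}$ as $r\to\infty$. Copying in the other direction is reachable for the same reason.

Let $\Psi$ consist of the following steps.

1. Overwrite all of $B$ by the constant $(\psi^+)^{-1}(0)$, and copy $z_k$ into $z_{m_1}$.
2. Overwrite all of $B'$ by the constant $(\psi^-)^{-1}(0)$, and copy $z_{m_1}$ into $z_k$.
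3. Apply $\psi^+$ on $B$ and $\psi^-$ on $B'$.

Let $y$ be the initial value of $z_k$. The final state has $z_{m_1}=\psi^+(y)$ and $z_k=\psi^-(y)$, and all other coordinates in $B\cup B'$ are zero. Therefore

$$
F_0\big(\sigma(\Psi(z))\big)=\sigma(\psi^+(y))-\sigma(\psi^-(y)),
$$

which is negative on $C_0$ and positive on $C_1$. ∎
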